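\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\EE{\mathbf{E}}
\def\B{\mathsf{B}}
\def\Ec{{\cal E}}
\def\Fc{{\cal F}}
\def\Hc{{\cal H}}
\def\Kc{{\cal K}}
\def\Lc{{\cal L}}
\def\Rc{{\cal R}}
\def\Uc{{\cal U}}
\def\Vc{{\cal V}}
\def\Xc{{\cal X}}
\def\Zc{{\cal Z}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\trans{^{\scriptscriptstyle{\intercal}}}
\def\ep{\hbox{ }\hfill$\Box$}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Training a deep backward scheme in polynomial time for a class of high-dimensional Lipschitz semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deep backward scheme of Hur\'e, Pham and Warin solves a semilinear parabolic PDE through one learning problem per time step. Its error analysis assumes that these problems are solved to global optimality. We keep the loss function and change the networks: the hidden layers at each date are randomly transported copies of pruned networks trained at later dates, and training is done layer by layer with projected stochastic gradient descent.

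We consider a fixed maturity and Lipschitz data, with bounded terminal condition and source term. The Lipschitz constants of the diffusion coefficients, and of the nonlinearity in the solution and its gradient, are independent of the dimension $d$. The other constants and the cost of evaluating the data may grow polynomially. We prove that $L^2$ accuracy $\eps$ is reached at a total cost, training included, polynomial in $d$ and $1/\eps$ in two cases: the nonlinearity does not involve the gradient, or the diffusion has constant coefficients and the gradient enters through a matrix of bounded Frobenius norm. The exponents are large, but do not depend on the maturity. For general gradient dependence the cost is quasi-polynomial.

When the nonlinearity is a function of time and of a fixed number of scalar variables, the algorithm sees it only through the loss; otherwise it also serves as an activation function. We finally show that, already for the heat equation with nonlinearities $f(t,u)$, exponentially many features are needed if they are chosen independently of $f$.
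\end{abstract}

\vspace{3mm}
\noindent{\bf Key words:} Curse of dimensionality, backward stochastic differential equations, stochastic gradient descent, layerwise training, network pruning.

\vspace{3mm}
\noindent{\bf MSC Classification:} 60H35, 65C30, 65Y20, 68T07.

\section{Introduction}

We study the cost of training neural networks to solve, for large $d$, the semilinear partial differential equation (PDE)
\begin{equation}\label{pde}
\left\{
\begin{aligned}
\partial_t u+\Lc u+f(t,x,u,\sigma\trans D_xu)&=0 &&\mbox{on }[0,T)\times\R^d,\\
u(T,\cdot)&=g &&\mbox{on }\R^d.
\end{aligned}
\right.
\end{equation}
The operator $\Lc$ is the generator of the possibly degenerate diffusion
\begin{equation}\label{sde}
d\Xc_t=\mu(t,\Xc_t)\,dt+\sigma(t,\Xc_t)\,dW_t ,
\end{equation}
driven by a Brownian motion $W$ in $\R^d$. The initial point $\Xc_0$ is independent of $W$. It may be deterministic, or random when the solution is wanted on a region. We write $(\Fc_t)$ for the filtration generated by $\Xc_0$ and $W$.

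The Deep BSDE method \cite{HJE18} and the deep backward dynamic programming (DBDP) schemes \cite{HPW20} solve examples of \eqref{pde} in dimensions far out of reach of grids. One would like to prove that such a method attains accuracy $\eps$ in a number of operations polynomial in $d$ and $1/\eps$. The work on this question falls into three groups.
\begin{itemize}
\item Some results are conditional on the optimization. The estimate of \cite{HL20} for Deep BSDE is in terms of the final loss. The estimate of \cite{HPW20} assumes a global minimizer at every date, and involves the approximation error of functions generated by the scheme itself. Approximation rates, for networks of size exponential in $d$, are added in \cite{GPW22}. The sampling error is studied in \cite{OXW24}.
\item Others show that good networks exist. Multilevel Picard methods have polynomial cost for Lipschitz drivers $f$ with no or mild gradient dependence \cite{EHJK19,HJKNW20,HJK22}. By emulating them one obtains networks of polynomial size \cite{HJKN20,CHW22,MS26}. These networks are written down from the Monte Carlo formula, and nothing says that training finds them.
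\item A third group includes the training. For linear Black--Scholes type equations, \cite{Gon23} obtains polynomial bounds with random features, i.e.\ with a random hidden layer that is never trained. For nonlinear equations, \cite{NSW24} proves convergence of a random feature method whose width comes from a universal approximation theorem. In \cite{SSC26}, gradient descent on the PDE residual is shown to converge as width and training time tend to infinity.
\end{itemize}
The recent paper \cite{BDFJK26}, which gives a polynomial Monte Carlo method for heat equations with $C^{1,1}$ gradient nonlinearities, still records that no deep learning method has been proved to avoid the curse of dimensionality.

We give such a proof for a version of DBDP. In \cite{HPW20}, the good behaviour of the optimization is attributed to its division into time steps and to the reuse of the network obtained at the preceding step. We carry this reuse further: networks already trained become hidden layers of the next one. Done naively, this makes the size exponential in the number of dates. After each step we therefore prune the network to several smaller sizes, refit the pruned versions, and reuse only those. The results are as follows.
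\begin{itemize}
\item[(1)] Under the Lipschitz and boundedness assumption {\bf (H1)} of Section \ref{secconv}, we bound the error of the networks actually returned by stochastic gradient descent (Theorem \ref{thmerror}). Nothing is assumed about local minima or about the approximability of $u$.
\item[(2)] The total cost is polynomial if $f$ does not depend on $z$. It is also polynomial if $\mu,\sigma$ are constant and $f$ depends on $z$ through $Bz$, for a matrix $B$ of bounded Frobenius norm. Otherwise our bound is quasi-polynomial (Theorem \ref{thmcost}). The maturity is fixed but arbitrary, $f$ need not be differentiable, and no structure is imposed on $g$.
\item[(3)] For drivers such as $f(t,y)$, the architecture does not depend on $f$, which is accessed only through the loss. Random features cannot match this. For the heat equation, we give a terminal condition for which any family of features independent of the driver needs more than $2^{d-3}$ elements to reach an inverse polynomial accuracy (Theorem \ref{thmlower}).
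\end{itemize}

These results concern the architecture described below. They do not cover the fully connected networks trained with Adam in \cite{HPW20}, nor variational inequalities. Our exponents are far too large to guide practice, and we report no experiments. The equations in (2) are essentially those already accessible to multilevel Picard methods; what is new is the guarantee for a training procedure.

Several ideas are borrowed. Stacking frozen trained units goes back to \cite{FL90}, and earlier value functions serve as regressors in \cite{BSSZ20}. Fitting a small network to a large one is known as distillation \cite{HVD15}. Our pruning pattern is modelled on the telescoping sum of \cite{EHJK19,HJKNW20}. The analysis of that sum uses independent estimators whose errors are controlled at every point. Here the same trained network is copied many times, its error is controlled only in $L^2$ of the training distribution, and errors circulate between the large network and its pruned versions. Closing this loop is the main part of the proof.

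Section \ref{secNN} introduces the layers from which the networks are made, and Section \ref{secalgo} defines the scheme. The bounds on error and cost are proved in Section \ref{secconv}. Section \ref{seclower} contains the lower bound for fixed features.

\section{Neural networks built from trained networks}\label{secNN}

We use $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. Let $h=T/N$, $t_i=ih$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. The Euler scheme is
\[
X_0=\Xc_0,\qquad X_{i+1}=X_i+\mu(t_i,X_i)h+\sigma(t_i,X_i)\Delta W_i ,
\]
and $X_j^{i,x}$ is its value at $t_j$ when it starts from $x$ at $t_i$. We write the driver as
\[
f(t,x,y,z)=G\big(t,x,\B(y,z)\big),\qquad \B(y,z):=(y,Bz)\in\R^{1+p},
\]
where $B$ is a $p\times d$ matrix of operator norm at most one and $0\le p\le d$. The choice $B=I_d$ is always possible, and $p=0$ means that $f$ does not depend on $z$.

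Our networks are made of three kinds of layers.
\begin{itemize}
\item A \emph{transport layer} from $t_i$ to $t_j$ is the map $x\mapsto X_j^{i,x}$, with Brownian increments drawn once and then frozen. For constant coefficients it is a translation, so it only changes the first biases of the network placed after it. If $\mu$ and $\sigma$ are ReLU networks, it is a residual ReLU network.
\item An \emph{activation block} is a fixed Borel map $\varrho(t,x,v)$ from $[0,T]\times\R^d\times\R^{1+p}$ to the unit ball of $\R^\kappa$. A number $A\ge1$, used to bound the weights, is attached to it.
\item A \emph{linear layer} is a matrix $\theta$. These are the trained parameters.
\end{itemize}
We use two activation blocks. Below, $L$ is the constant of {\bf (H1)}.

\vspace{2mm}
\noindent{\bf ReLU block.} Suppose that
\begin{equation}\label{lowdim}
G(t,x,v)=G_0(t,\psi(t,x),v),\qquad (\psi(t,x),v)\in\R^q,
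\end{equation}
where $\psi$ is known, $|\psi|\le L$, and $G_0$ is $L$-Lipschitz in its last $q$ variables. The function $\psi$ may be absent, so that $q=1$ for a driver $f(t,y)$. The block clips each of the $q$ variables to $[-N,N]$. It then feeds the resulting vector $\xi$ to the units $\mathrm{hat}(N\xi-\mathbf k)$, $\mathbf k\in\mathbb Z^q\cap[-N^2,N^2]^q$, where
\[
\mathrm{hat}(\xi)=\big(1-\max_a\xi_a^+-\max_a\xi_a^-\big)^+ .
\]
These units are ReLU networks. They form the nodal basis of the Kuhn triangulation of the cube, hence a partition of unity. Here $\kappa=(2N^2+1)^q$, and we set $A=N^{q+2}$. This block does not depend on $G_0$.

\vspace{2mm}
\noindent{\bf Driver block.} For an arbitrary $G$, take $\kappa=1$ and $A=L(1+N)$, and let $\varrho$ be $G/A$ clipped to $[-1,1]$.

\section{Deep backward schemes with growth and pruning}\label{secalgo}

The processes $Y_t=u(t,\Xc_t)$ and, for smooth $u$, $Z_t=(\sigma\trans D_xu)(t,\Xc_t)$ solve the backward stochastic differential equation (BSDE)
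\begin{equation}\label{bsde}
-dY_t=f(t,\Xc_t,Y_t,Z_t)\,dt-Z_t\cdot dW_t,\qquad Y_T=g(\Xc_T),
\end{equation}
see \cite{PP90,Zha17}. We take \eqref{bsde} as the definition of $u$ and of $(Y,Z)$.

\subsection{The DBDP1 scheme of \cite{HPW20}}

One starts from $\widehat\Uc_N=g$. Once $\widehat\Uc_{i+1}$ is known, a network $\Psi=(\Uc,\Zc)$ with values in $\R^{1+d}$ is assigned the residual
\begin{equation}\label{residual}
\Rc_i(\Psi)=\Uc(X_i)-hf\big(t_i,X_i,\Psi(X_i)\big)+\Zc(X_i)\cdot\Delta W_i-\widehat\Uc_{i+1}(X_{i+1}).
\end{equation}
The pair $(\widehat\Uc_i,\widehat\Zc_i)$ is defined there as a global minimizer of $\E|\Rc_i(\Psi)|^2$ over a given architecture.

\subsection{New scheme: GPDBDP}

The letters GP stand for ``grow and prune''. Besides $N$, the scheme has four positive integer parameters: a number of levels $n$, a width $m$, a number of iterations $K$, and an oversampling factor $\nu$. We put
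\[
m_\ell=\nu\,16^\ell,\qquad \bar m=m(n+1),\qquad R=AN^3,\qquad \eta=\frac1{\bar m\sqrt K},
\]
and require $m\ge m_{n-1}$.

By \emph{SGD} for a loss $\E[\mathfrak l(\theta)]$ we mean the iteration
\[
\theta_0=0,\qquad \theta_{s+1}=\Pi_R\big(\theta_s-\tfrac\eta2\nabla \mathfrak l_s(\theta_s)\big),
\]
with output $K^{-1}\sum_{s<K}\theta_s$. Each $\mathfrak l_s$ is computed from one fresh Euler path, and $\Pi_R$ is the projection on $\{|\theta|\le R\}$. If $f$ is not differentiable, its gradient $\nabla f$ in $(y,z)$ may be replaced in the chain rule by any Borel function of norm at most $L$.

Set $\widehat\Uc_N=g$, and $\phi_N^k=(g,0,\dots,0)$, with values in $\R^\kappa$, for $k=0,\dots,n$. For $i=N-1,\dots,0$, do the following.
\begin{itemize}
\item[(1)] \emph{Grow.} Draw independent pairs $(j_r,\xi_r)$, $r=1,\dots,m$. The date $j_r$ takes the value $j\in\{i+1,\dots,N\}$ with probability $\pi_{ij}$ proportional to $(j-i)^{-1/2}$, and $\xi_r$ is a transport layer from $t_i$ to $t_{j_r}$. The new hidden layer is
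\[
\Phi_i=\big(\phi^k_{j_r}\circ\xi_r\big)_{1\le r\le m,\;0\le k\le n}.
\]
\item[(2)] \emph{Train.} Run SGD on $\E|\Rc_i(\theta\Phi_i)|^2$. With its output $\theta$, set
\[
\Psi_i=(\widehat\Uc_i,\widehat\Zc_i)=\theta\Phi_i .
\]
\item[(3)] \emph{Prune.} Set $\Vc_i^0=0$. For $\ell=1,\dots,n$, let $\Phi_i^\ell$ consist of the entries $(r,k)$ of $\Phi_i$ with $k<\ell$ and $r\le m_{\ell-1-k}$. Run SGD on
\[
\E\big|\theta\Phi_i^\ell(X_i)-\B\Psi_i(X_i)\big|^2 ,
\]
and with its output set $\Vc_i^\ell=\theta\Phi_i^\ell$. Finally, put $\phi_i^k(x)=\varrho(t_i,x,\Vc_i^k(x))$ for $k=0,\dots,n$.
\end{itemize}

To see why this can work, take $f=f(y)$. Then $u(t_i,x)$ is close to an average of the quantities $g(X_N^{i,x})$ and $f(u(t_j,X_j^{i,x}))$, $j>i$, so it is nearly in the span of $\Phi_i$. Next, $f(\Vc_j^{\ell-1})$ is the sum of $f(0)$ and of the differences $f(\Vc_j^k)-f(\Vc_j^{k-1})$, $1\le k<\ell$. The expensive differences are small, and few copies suffice to average them. Thus the pruned layer still spans a good approximation of $u(t_i,\cdot)$.

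The pruned networks are fitted to $\Psi_i$, and not trained on \eqref{residual}, for the following reason. The error bound for the one-step loss multiplies approximation errors by a power of $N$. We can afford this factor once, in the wide network, but not at each of $n\approx\log N$ levels.

\begin{Remark}
{\rm The network $\Psi_i$ nests at most $n+1$ activation blocks. Every linear layer between two blocks was produced by SGD at an earlier stage. With the ReLU block, and with ReLU networks $\mu,\sigma,g,\psi$, it is a ReLU network with skip connections, and $G_0$ appears in the algorithm only through \eqref{residual} and its gradient.}
\ep
\end{Remark}

\section{Convergence analysis}\label{secconv}

\subsection{Error and cost of GPDBDP}

We distinguish a constant $L\ge1$, which is to be independent of the dimension, from a constant $\Lambda\ge1$, which may grow polynomially with it.

\vspace{2mm}
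\noindent{\bf (H1)} (i) We have $|\mu(t,0)|+|\sigma(t,0)|+(\E|\Xc_0|^2)^{1/2}\le\Lambda$, and
\[
|\mu(t,x)-\mu(t',x')|+|\sigma(t,x)-\sigma(t',x')|\le L|x-x'|+\Lambda|t-t'|^{1/2}.
\]
(ii) The function $g$ is $\Lambda$-Lipschitz, $|g|\le1$, $|G(t,x,0)|\le L$, and
\[
|G(t,x,v)-G(t',x',v')|\le L|v-v'|+\Lambda\big(|x-x'|+|t-t'|^{1/2}\big).
\]

\noindent{\bf (H2)} There are $a_0,\dots,a_{N-1}\in\R^\kappa$, with $|a_j|\le A$, such that $\tilde G_j:=a_j\cdot\varrho(t_j,\cdot,\cdot)$ is $L$-Lipschitz in $v$, and $|\tilde G_j(x,v)-G(t_j,x,v)|\le L/N$ whenever $|v|\le N$.

\vspace{2mm}
\noindent{\bf (H3)} Either $p=0$, or $\mu$ and $\sigma$ are constant and $|B|\le L$.

\vspace{2mm}
The vectors $a_j$ are not given to the algorithm. The driver block satisfies {\bf (H2)} with $a_j=A$. The ReLU block satisfies it for $N$ large, with $L\sqrt q$ in place of $L$. Indeed, let $a_j$ list the nodal values of $G_0(t_j,\cdot)$, so that $|a_j|=O(N^{q+1})$. Each simplex has diameter $\sqrt q/N$, and on it every partial derivative of the interpolant is a difference quotient of $G_0$.

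We denote by $\EE$ the expectation over the draws made by the algorithm, and by $\E$ the expectation over an independent path $(\Xc_0,W)$. The squared error is that of \cite{HPW20}, with both expectations taken:
\[
\Ec(\widehat\Uc,\widehat\Zc):=\max_{i<N}\EE\,\E\big|Y_{t_i}-\widehat\Uc_i(X_i)\big|^2+\sum_{i<N}\EE\,\E\int_{t_i}^{t_{i+1}}\big|Z_t-\widehat\Zc_i(X_i)\big|^2dt .
\]

\begin{Theorem}\emph{(Consistency of GPDBDP)}\label{thmerror}
Assume {\bf (H1)}--{\bf (H2)}. Take $\nu=1$ if {\bf (H3)} holds, and $\nu=N^4$ otherwise. There are $C$ and $N_0$, depending only on $L$ and $T$, such that for $N\ge\max(N_0,d)$,
\begin{equation}\label{mainbound}
\Ec(\widehat\Uc,\widehat\Zc)\le C\Big(\frac{\Lambda^4}{\sqrt N}+N^2\Big(\frac49\Big)^n+\frac{A^2N^5}{\sqrt m}+\frac{A^2N^7\,\bar m}{\sqrt K}\Big).
\end{equation}
\end{Theorem}

The four terms account for the time step, the depth, the width and the training time. The last one includes both the optimization error and the statistical error.

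To measure cost, we count elementary operations on real numbers and scalar Gaussian or uniform draws. Let $\mathfrak c\ge d$ bound the cost of sampling $\Xc_0$, and of evaluating any of $\mu,\sigma,g,f,\nabla f,\psi$ at a point.

\begin{Theorem}\emph{(Cost of GPDBDP)}\label{thmcost}
Assume {\bf (H1)}, let $\eps\in(0,1/2)$, and set $Q=\mathfrak c\Lambda/\eps$. The parameters can be chosen so that $\Ec(\widehat\Uc,\widehat\Zc)\le\eps^2$, and the whole algorithm costs at most
\begin{itemize}
\item[(i)] $CQ^{cq}$ with the ReLU block, under {\bf (H3)} and \eqref{lowdim};
\item[(ii)] $CQ^{c}$ with the driver block, under {\bf (H3)};
\item[(iii)] $CQ^{c\log Q}$ with the driver block, in general.
\end{itemize}
Here $c$ is an absolute constant, and $C$ depends only on $L$, $T$ and, in (i), on $q$. The same bounds hold for evaluating any $(\widehat\Uc_i,\widehat\Zc_i)$ at a point.
\end{Theorem}

\begin{Remark}
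{\rm The bound $|g|\le1$ is a normalization. If $g$ and $G(\cdot,\cdot,0)$ are bounded by $b\ge1$, one solves for $u/b$ with accuracy $\eps/b$, which does not increase $L$ or $\Lambda$.

Case (i) with $q=1$ covers the Allen--Cahn equation with $|g|\le1$, once $y$ is clipped to $[-1,1]$. It also covers every Lipschitz driver $f(y)$ for independent Black--Scholes assets with bounded drifts and volatilities and a bounded Lipschitz payoff.

The first high-dimensional test in \cite[Section 5.1]{HPW20} has the driver $\psi(t,x)+\frac12(y\,Bz)^2$, with $B=d^{-1/2}(1,\dots,1)$. Its solution satisfies $|y|,|Bz|\le e^{T/2}$. After clipping at this level, it falls under (i) with $q=3$.}
\ep
\end{Remark}

\subsection{Time discretization}

From now on, $C$ is a constant depending only on $L$ and $T$, whose value may change. We fix $\gamma\ge40L^2$, assume $\gamma h\le1/8$, and write $C_\gamma$ for constants that may also depend on $\gamma$. Set $\lambda_i=(1-3\gamma h)^{-i}$, so that $1\le\lambda_i\le e^{6\gamma T}$.

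\begin{Lemma}\label{lemgron}
Let nonnegative numbers satisfy, for $i<N$,
\begin{equation}\label{gron}
(1-2\gamma h)\,\mathsf y_i+\tfrac h2\,\mathsf z_i\le\mathsf y_{i+1}+\mathsf r_i .
\end{equation}
Then $\max_i\mathsf y_i$ and $h\sum_{i<N}\lambda_i(\mathsf y_i+\mathsf z_i)$ are both at most $2\lambda_N\mathsf y_N+4\sum_{i<N}\lambda_i\mathsf r_i$.
\end{Lemma}

\noindent{\bf Proof.} Multiplication by $\lambda_{i+1}$ gives
\[
\lambda_i\mathsf y_i+h\lambda_{i+1}(\gamma\mathsf y_i+\mathsf z_i/2)\le\lambda_{i+1}\mathsf y_{i+1}+\lambda_{i+1}\mathsf r_i .
\]
Sum from any index to $N-1$, and use $\lambda_i\le\lambda_{i+1}\le2\lambda_i$. \ep

\vspace{2mm}
We write $\|\cdot\|$ for the $L^2$ norm associated with $\E$, and $\|\varphi\|_i=\|\varphi(X_i)\|$ for a function $\varphi$. By convexity,
\begin{equation}\label{young}
(1-\gamma h)\|a+hb\|^2\le\|a\|^2+\frac h\gamma\|b\|^2 .
\end{equation}
For $i<j$ and bounded Borel $\varphi$, define
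\[
P_{ij}\varphi(x)=\E\big[\varphi(X_j^{i,x})\,(1,\Delta W_i/h)\big]\in\R^{1+d}.
\]
Let $\Hc_i$ be the space of variables $a+b\cdot\Delta W_i$, with $a,b$ square integrable and $\Fc_{t_i}$-measurable. If $(a,b)=P_{i,i+1}\varphi$, then $a(X_i)+b(X_i)\cdot\Delta W_i$ is the orthogonal projection of $\varphi(X_{i+1})$ on $\Hc_i$. Bessel's inequality gives
\begin{equation}\label{bessel}
a(x)^2+h|b(x)|^2\le\E\big[\varphi(X_{i+1}^{i,x})^2\big].
\end{equation}
The corresponding step in \cite{HPW20} loses a factor $d$, which then enters the Gronwall constant. We need to avoid this loss.

The scheme of \cite{BT04,Zha04}, with exact conditional expectations, defines $w_i=(y_i,z_i)$ by $y_N=g$ and
\begin{equation}\label{btz}
w_i=P_{i,i+1}y_{i+1}+(hf_i,0),\qquad f_i(x):=f(t_i,x,w_i(x)),\qquad i<N.
\end{equation}
It is well defined because $hL<1$.

\begin{Lemma}\label{lemdisc}
Under {\bf (H1)}, for $N\ge N_0(L,T)$, we have $|y_i|^2+h|z_i|^2\le C$ on $\R^d$, and
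\[
h\sum_{i<N}\big(\|w_i\|_i^2+\|f_i\|_i^2\big)\le C,\qquad \Ec(y,z)\le C\Lambda^4N^{-1/2}.
\]
\end{Lemma}

The rate is weaker than the classical one, but the constant is free of the dimension.

\vspace{2mm}
\noindent{\bf Proof.} In this proof $\gamma=40L^2$.

\vspace{1mm}
\noindent{\it Step 1.} By \eqref{bessel}, $(y_i-hf_i)^2+h|z_i|^2\le\E[y_{i+1}(X_{i+1}^{i,x})^2]$ at every $x$. Since $|f_i|\le L(1+|y_i|+|z_i|)$, this implies
\[
(1-2\gamma h)y_i(x)^2+\tfrac h2|z_i(x)|^2\le\E\big[y_{i+1}(X_{i+1}^{i,x})^2\big]+h .
\]
Taking suprema gives the first claim. Integrating against the law of $X_i$ and applying Lemma \ref{lemgron} gives the second.

\vspace{1mm}
\noindent{\it Step 2.} We recall some standard estimates \cite[Chapters 3--5]{Zha17}. They follow from It\^o's formula, It\^o's isometry and Gronwall's lemma, which introduce no factor $d$ with our choice of norms. For the forward process,
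\begin{gather*}
\E|\Xc_t|^2\le C\Lambda^2,\qquad \E|\Xc_t-\Xc_s|^2\le C\Lambda^2|t-s|,\\
\E|\Xc_{t_i}-X_i|^2\le C\Lambda^2h,\qquad \E|\Xc_s^{t,x}-\Xc_s^{t,x'}|^2\le C|x-x'|^2 .
\end{gather*}
For two BSDEs whose drivers $f,f'$ are $L$-Lipschitz in $(y,z)$,
\begin{equation}\label{stab}
\sup_t\E|Y_t-Y'_t|^2+\E\!\int_0^T\!|Z_t-Z'_t|^2dt\le C\,\E\Big[|Y_T-Y'_T|^2+\!\int_0^T\!|(f-f')(t,Y_t,Z_t)|^2dt\Big].
\end{equation}
Put $\mathsf f_t=f(t,\Xc_t,Y_t,Z_t)$. These estimates show that $u(t,\cdot)$ is $C\Lambda$-Lipschitz and that $\E\int_0^T(|Z_t|^2+\mathsf f_t^2)dt\le C$. Hence $\sum_i\E\int_{t_i}^{t_{i+1}}|Y_t-Y_{t_i}|^2dt\le Ch$.

Let $\bar Z_i=h^{-1}\E[\int_{t_i}^{t_{i+1}}Z_tdt\,|\,\Fc_{t_i}]$. We claim that
\begin{equation}\label{regZ}
\sum_{i<N}\E\int_{t_i}^{t_{i+1}}|Z_t-\bar Z_i|^2dt\le C\Lambda^4N^{-1/2}.
\end{equation}
Group the time steps into at most $\lceil\sqrt N\rceil$ intervals of at most $\lceil\sqrt N\rceil$ steps. On such an interval $[s,s']$, consider
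\[
\Upsilon=u\big(s',\Xc_s+\sigma(s,\Xc_s)(W_{s'}-W_s)\big).
\]
The forward estimates give $\E|Y_{s'}-\Upsilon|^2\le C\Lambda^4/N$. Given $\Fc_s$, the variable $\Upsilon$ is a Lipschitz function of $W_{s'}-W_s$. By the Clark--Ocone formula, its integrand $Z'$ on $[s,s']$ is the conditional expectation of the gradient of that function. It is therefore a martingale, with $\E|Z'_t|^2\le C\Lambda^4$. Orthogonality of its increments and It\^o's isometry yield
\begin{align*}
\sum_{s\le t_i<s'}\E\int_{t_i}^{t_{i+1}}|Z'_t-Z'_{t_i}|^2dt&\le C\Lambda^4h,\\
\E\int_s^{s'}|Z_t-Z'_t|^2dt\le\E\Big|Y_{s'}-\Upsilon+\int_s^{s'}\mathsf f_tdt\Big|^2&\le\frac{C\Lambda^4}N+\frac C{\sqrt N}\,\E\int_s^{s'}\mathsf f_t^2dt .
\end{align*}
Now $\bar Z_i$ is the best $\Fc_{t_i}$-measurable approximation of $Z$ on $[t_i,t_{i+1}]$, so it does at least as well as $Z'_{t_i}$. Summing over the intervals proves \eqref{regZ}.

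\vspace{1mm}
\noindent{\it Step 3.} Let $e_i=Y_{t_i}-y_i(X_i)$, $\zeta_i=\bar Z_i-z_i(X_i)$ and $b_i=h^{-1}\int_{t_i}^{t_{i+1}}(\mathsf f_t-f_i(X_i))dt$. The projection of $e_{i+1}+hb_i$ on $\Hc_i$ is $e_i+\zeta_i\cdot\Delta W_i$. By \eqref{young},
\[
(1-\gamma h)\big(\|e_i\|^2+h\|\zeta_i\|^2\big)\le\|e_{i+1}\|^2+\frac h\gamma\|b_i\|^2 .
\]
Moreover $h\|b_i\|^2\le2L^2h(\|e_i\|^2+\|\zeta_i\|^2)+\mathsf r_i$, where
\[
\mathsf r_i=C\Lambda^4h^2+C\,\E\int_{t_i}^{t_{i+1}}\big(|Y_t-Y_{t_i}|^2+|Z_t-\bar Z_i|^2\big)dt .
\]
Thus \eqref{gron} holds with $\mathsf y_i=\|e_i\|^2$ and $\mathsf z_i=\|\zeta_i\|^2$, and $\mathsf y_N\le C\Lambda^4h$. Lemma \ref{lemgron} and Step 2 give the last claim. \ep

\subsection{Proof of Theorem \ref{thmerror}}

By Lemma \ref{lemdisc}, it is enough to compare $\Psi_i$ with $w_i$. We treat the terminal condition as one more source term, by setting $f_N=g/h$ and $a_N=(1/h,0,\dots,0)$. For a sequence of functions $\varphi=(\varphi_j)$, let
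\[
\Kc_i\varphi=h\sum_{j=i+1}^NP_{ij}\varphi_j,\qquad \wn{\varphi}^2=h\sum_{i<N}\lambda_i\,\EE\|\varphi_i\|_i^2 .
\]
With $\mathbf f=(f_j)_j$, iteration of \eqref{btz} gives
\begin{equation}\label{unrolled}
w_i=\Kc_i\mathbf f+(hf_i,0),\qquad i<N.
\end{equation}
The source terms available to the networks, and their errors, are
\[
\varphi_j^k=a_j\cdot\phi_j^k,\qquad s_j^k=\varphi_j^k-f_j,\qquad x_k=\wn{s^k}.
\]
We have $s_N^k=0$, $|\varphi_j^k|\le|a_j|\le CAN$ and $|\varphi_j^0|\le CN$. In particular the $x_k$ are finite. For $j<N$ we have $\varphi_j^k=\tilde G_j(\cdot,\Vc_j^k)$. Also $|w_j|\le C\sqrt N\le N$ if $N_0$ is large, so {\bf (H2)} gives
\begin{equation}\label{sV}
|s_j^k|\le L\,|\Vc_j^k-\B w_j|+L/N .
\end{equation}
Finally, set
\[
\eps^{\rm opt}=\frac{R^2\bar m}{\sqrt K},\qquad \delta=\frac1N+\frac{A^2N^5}{\sqrt m}+N\eps^{\rm opt}.
\]
When we work at date $i$, we condition on the draws made at dates $j>i$. The functions $\widehat\Uc_{i+1}$ and $\varphi_j^k$, $j>i$, are then deterministic.

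\vspace{2mm}
\noindent{\it Step 1: propagation of the source errors.} Let $\omega_i^k$ be the first component of $\Kc_is^k$, with $\omega_N^k=0$. By the Markov property,
\begin{equation}\label{recK}
\Kc_is^k=P_{i,i+1}(\omega_{i+1}^k+hs_{i+1}^k).
\end{equation}
By \eqref{bessel} and \eqref{young}, the mean squared norms of the two components of $\Kc_is^k$ satisfy \eqref{gron}, with $\mathsf r_i=\frac h\gamma\EE\|s_{i+1}^k\|_{i+1}^2$. Therefore
\begin{equation}\label{contr}
\max_i\EE\|\omega_i^k\|_i^2\le\frac4\gamma x_k^2,\qquad \wn{\Kc s^k}^2\le\frac4\gamma x_k^2 .
\end{equation}

\vspace{1mm}
\noindent{\it Step 2: what the hidden layer can represent.} Let $\mathsf M$ be the identity or $\B$. We use random vectors $H_{ij}$ that depend on the Brownian increments between $t_i$ and $t_j$, but not on $x$, and satisfy
\[
\mathsf MP_{ij}\varphi(x)=\E\big[\varphi(X_j^{i,x})H_{ij}\big],\qquad \beta_{ij}^2:=\big(\E|H_{ij}|^4\big)^{1/2}\le\frac{\vartheta}{t_j-t_i}.
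\]
The choice $H_{ij}=\mathsf M(1,\Delta W_i/h)$ always works, with $\vartheta=CN^2$, since $d\le N$.

For $\mathsf M=\B$ and under {\bf (H3)}, we use better weights, with $\vartheta=C$. If $p=0$, take $H_{ij}=1$. If the coefficients are constant, $X_j^{i,x}$ depends on the increments only through their sum. By exchangeability we may then take
\[
H_{ij}=\Big(1,\frac{B(W_{t_j}-W_{t_i})}{t_j-t_i}\Big),\qquad\mbox{for which}\quad \beta_{ij}^2\le1+\frac{\sqrt3\,|B|^2}{t_j-t_i}.
\]
In every case $\beta_{ij}\le CN$. Such weights are used in \cite{GT16,HJK22}, and a singular law for the random date in \cite{HJK22}.

The second moment of $\varphi(X_j)H_{ij}$ is not controlled by $\|\varphi\|_j$, so we truncate the weights. For $1\le M\le m$, let $\bar H_{ij}=H_{ij}\1\{|H_{ij}|\le M^{1/4}\beta_{ij}\}$. Let $\bar H_r$ be the value of $\bar H_{ij_r}$ on the increments frozen in $\xi_r$, and define
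\[
S^{\mathsf M}_{i,M}\varphi=\frac1M\sum_{r=1}^M\frac h{\pi_{ij_r}}\,\bar H_r\;\varphi_{j_r}\circ\xi_r .
\]
The variance of $S^{\mathsf M}_{i,M}\varphi(x)$ is at most
\begin{equation}\label{varbound}
M^{-1/2}\sum_{j>i}\frac{h^2}{\pi_{ij}}\,\beta_{ij}^2\;\E\big[\varphi_j(X_j^{i,x})^2\big].
\end{equation}
Its mean differs from $\mathsf M\Kc_i\varphi(x)$ by $h\sum_j\E[\varphi_j(X_j^{i,x})(H_{ij}-\bar H_{ij})]$. We have $\E|H_{ij}-\bar H_{ij}|^2\le M^{-1/2}\beta_{ij}^2$. Apply the Cauchy--Schwarz inequality in each expectation, and then in $j$ with the weights $\pi_{ij}$. This shows that the squared bias is also at most \eqref{varbound}. Since $h/\pi_{ij}\le2\sqrt{T(t_j-t_i)}$, integration against the law of $X_i$ gives
\begin{equation}\label{sampling}
\EE\big\|S^{\mathsf M}_{i,M}\varphi-\mathsf M\Kc_i\varphi\big\|_i^2\le\frac{C\vartheta}{\sqrt M}\;h\sum_{j>i}\frac{\EE\|\varphi_j\|_j^2}{\sqrt{t_j-t_i}} .
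\end{equation}
This holds for all bounded $\varphi_j$, $j>i$, determined by the draws made at dates later than $i$.

The function $S^{\mathsf M}_{i,M}\varphi^k$ is of the form $\theta\Phi_i$. The matrix $\theta$ is supported on the entries $(r,k)$ with $r\le M$, where it equals $\frac h{M\pi_{ij_r}}\bar H_ra_{j_r}\trans$. Hence
\begin{equation}\label{normtheta}
|\theta|\le CAN^2M^{-1/4}.
\end{equation}
These matrices serve only for comparison. The algorithm never computes them.

\vspace{2mm}
\noindent{\it Step 3: the gradient iterations.} Consider any SGD run at date $i$, and put $\Gamma_s=\frac12\nabla\mathfrak l_s(\theta_s)$. Since $|\Phi_i|^2\le\bar m$, all networks with $|\theta|\le R$ are bounded by $R\sqrt{\bar m}$. Thus $|\Gamma_s|\le CR\bar m(1+|\Delta W_i|)^2$, where $\Delta W_i$ is the increment of the current sample. As $\E|\Delta W_i|^4\le3h^2d^2\le3T^2$, we get $\EE|\Gamma_s|^2\le CR^2\bar m^2$.

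Let $\theta^*$ be determined before the run, with $|\theta^*|\le R$. Then
\[
|\theta_{s+1}-\theta^*|^2\le|\theta_s-\theta^*|^2-2\eta\langle\Gamma_s,\theta_s-\theta^*\rangle+\eta^2|\Gamma_s|^2 .
\]
Summing over $s$, as in \cite{NJLS09}, we obtain
\begin{equation}\label{regret}
\frac2K\sum_{s<K}\EE\langle\Gamma_s,\theta_s-\theta^*\rangle\le\frac{R^2}{\eta K}+C\eta R^2\bar m^2\le C\eps^{\rm opt}.
\end{equation}
No convexity has been used so far.

\vspace{2mm}
\noindent{\it Step 4: the trained network.} The loss $\E|\Rc_i|^2$ need not be convex, so we bound the left side of \eqref{regret} from below directly. Arguments of this type are used for temporal difference learning \cite{TV97}. We drop the superscript in $s=s^n$ and $\omega=\omega^n$, and compare the network with
\[
\hat w_i=(\hat y_i,\hat z_i):=w_i+\Kc_is=\Kc_i\varphi^n+(hf_i,0),\qquad \hat y_N=g .
\]
Let $\theta^*$ be the matrix of $S^{\rm Id}_{i,m}\varphi^n$. By \eqref{normtheta}, $|\theta^*|\le R$ if $N_0$ is large. By \eqref{sampling}, the function $\Delta_i=\theta^*\Phi_i-\hat w_i$ satisfies
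\begin{equation}\label{Delta}
\EE\|\Delta_i\|_i^2\le2h^2\|f_i\|_i^2+CA^2N^4m^{-1/2}.
\end{equation}

Fix $\Phi_i$ and a matrix $\theta$. Define the random variables
\begin{align*}
(e,\zeta)&=(\theta\Phi_i-\hat w_i)(X_i), & D&=e+\zeta\cdot\Delta W_i,\\
e_+&=(\widehat\Uc_{i+1}-\hat y_{i+1})(X_{i+1}), & b&=f\big(t_i,X_i,\theta\Phi_i(X_i)\big)-f_i(X_i)-s_{i+1}(X_{i+1}).
\end{align*}
By \eqref{btz} and \eqref{recK}, $\hat w_i-(hf_i,0)=P_{i,i+1}(\hat y_{i+1}+hs_{i+1})$. It follows that
\[
\Rc_i(\theta\Phi_i)=D-e_+-hb-\Rc^\perp,\qquad\mbox{with }\Rc^\perp\mbox{ orthogonal to }\Hc_i .
\]
The sample gradient is $\Gamma=\Rc_i(\theta\Phi_i)\,J\,\Phi_i(X_i)\trans$, where $J=(1,\Delta W_i)-h\nabla f$, and $\nabla f$ is evaluated at $(t_i,X_i,\theta\Phi_i(X_i))$. Therefore
\[
\langle\Gamma,\theta-\theta^*\rangle=\Rc_i(\theta\Phi_i)\,(D+\chi),\qquad \chi:=-h\nabla f\cdot(e,\zeta)-J\cdot\Delta_i(X_i).
\]
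Since $D+\chi\in\Hc_i$, the term $\Rc^\perp$ disappears in expectation. We get
\begin{align*}
2\,\E\langle\Gamma,\theta-\theta^*\rangle
&=\|D\|^2-\|e_+\|^2+\|D-e_+\|^2+2\,\E[(D-e_+)\chi]-2h\,\E[b(D+\chi)]\\
&\ge(1-\gamma h)\|D\|^2-\|e_+\|^2-\frac{2h}\gamma\|b\|^2-2\|\chi\|^2 .
\end{align*}
The inherited error $\|e_+\|^2$ has coefficient exactly one, which prevents an exponential growth in $N$. Now $\|D\|^2=\|e\|^2+h\|\zeta\|^2$, and
\begin{align*}
\|b\|^2&\le3L^2\|(e,\zeta)\|^2+3L^2\|\Kc_is\|_i^2+3\|s_{i+1}\|_{i+1}^2,\\
\|\chi\|^2&\le2h^2L^2\|(e,\zeta)\|^2+8\|\Delta_i\|_i^2 .
\end{align*}
These two bounds contribute $\|(e,\zeta)\|^2$ with a total coefficient of at most $10L^2h/\gamma\le h/4$. Consequently,
\begin{align*}
(1-2\gamma h)\|e\|^2+\tfrac h2\|\zeta\|^2\le{}&\|e_+\|^2+2\,\E\langle\Gamma,\theta-\theta^*\rangle+16\|\Delta_i\|_i^2\\
&+\frac{6h}\gamma\big(L^2\|\Kc_is\|_i^2+\|s_{i+1}\|_{i+1}^2\big).
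\end{align*}
The left side is convex in $\theta$. Apply the inequality to each SGD iterate, average over the iterates, and use \eqref{regret}. This shows that $\mathsf y_i=\EE\|\widehat\Uc_i-\hat y_i\|_i^2$ and $\mathsf z_i=\EE\|\widehat\Zc_i-\hat z_i\|_i^2$ satisfy \eqref{gron}, with $\mathsf y_N=0$ and
\[
\mathsf r_i=\frac{6h}\gamma\,\EE\big[L^2\|\Kc_is\|_i^2+\|s_{i+1}\|_{i+1}^2\big]+16\,\EE\|\Delta_i\|_i^2+C\eps^{\rm opt}.
\]
By \eqref{contr}, \eqref{Delta} and Lemma \ref{lemdisc}, $\sum_i\lambda_i\mathsf r_i\le12x_n^2/\gamma+C_\gamma\delta$. We apply Lemma \ref{lemgron}, and then \eqref{contr} to pass from $\hat w$ to $w$:
\begin{equation}\label{teacher}
\max_{i<N}\EE\|\widehat\Uc_i-y_i\|_i^2+\wn{\Psi-w}^2\le\frac C\gamma\,x_n^2+C_\gamma\delta .
\end{equation}

\vspace{1mm}
\noindent{\it Step 5: the pruned networks.} For $1\le\ell\le n$, let
\[
\tilde\Vc_i^\ell=S^\B_{i,m_{\ell-1}}\varphi^0+\sum_{k=1}^{\ell-1}S^\B_{i,m_{\ell-1-k}}(\varphi^k-\varphi^{k-1}).
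\]
All the entries of $\Phi_i$ that appear here are kept in $\Phi_i^\ell$. So $\tilde\Vc_i^\ell=\theta^*\Phi_i^\ell$ for some $\theta^*$. Summing \eqref{normtheta} over the levels gives $|\theta^*|\le CAN^2\le R$. The pruning loss is convex, so \eqref{regret} implies
\begin{equation}\label{distil}
\EE\|\Vc_i^\ell-\B\Psi_i\|_i^2\le\EE\|\tilde\Vc_i^\ell-\B\Psi_i\|_i^2+C\eps^{\rm opt}.
\end{equation}
With \eqref{sV} and the triangle inequality, we deduce
\begin{equation}\label{student}
x_\ell\le2L\wn{\Psi-w}+L\wn{\tilde\Vc^\ell-\B w}+C_\gamma\sqrt\delta .
\end{equation}

By the choice of $\nu$, the weights used for $\mathsf M=\B$ satisfy $\vartheta m_k^{-1/2}\le C4^{-k}$. Moreover, for every $j$,
\[
h\sum_{i<j}\frac{\lambda_i/\lambda_j}{\sqrt{t_j-t_i}}\le\int_0^\infty\frac{e^{-3\gamma t}}{\sqrt t}\,dt\le\frac2{\sqrt\gamma}.
\]
For $1\le k<\ell$, the sequence $\varphi^k-\varphi^{k-1}=s^k-s^{k-1}$ vanishes at $j=N$. Multiply \eqref{sampling} by $h\lambda_i$, sum over $i$, and exchange the sums. This gives
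\[
\wn{(S^\B_{\cdot,m_{\ell-1-k}}-\B\Kc)(\varphi^k-\varphi^{k-1})}\le C\gamma^{-1/4}\,2^{k-\ell}(x_k+x_{k-1}).
\]
For the first term of $\tilde\Vc^\ell$, the bound $|\varphi^0_j|\le CN$ and \eqref{sampling} give
\[
\wn{(S^\B_{\cdot,m_{\ell-1}}-\B\Kc)\varphi^0}\le C_\gamma N2^{-\ell}.
\]
The terms subtracted in these estimates add up to $\B\Kc_i\varphi^{\ell-1}$. By \eqref{unrolled}, this equals $\B w_i+\B\Kc_is^{\ell-1}-(hf_i,0)$. Using \eqref{contr} and $\wn{h\mathbf f}\le C_\gamma/N$, we conclude that
\begin{equation}\label{comparator}
\wn{\tilde\Vc^\ell-\B w}\le C\gamma^{-1/4}\sum_{k<\ell}2^{k-\ell}x_k+C_\gamma\big(N2^{-\ell}+N^{-1}\big).
\end{equation}

\vspace{1mm}
\noindent{\it Step 6: conclusion.} Combining \eqref{teacher}, \eqref{student} and \eqref{comparator}, we obtain
\[
x_\ell\le\alpha x_n+\alpha\sum_{k<\ell}2^{k-\ell}x_k+C_\gamma\big(N2^{-\ell}+\sqrt\delta\big),\qquad \alpha=C\gamma^{-1/4}.
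\]
This also holds for $\ell=0$, because $x_0\le C_\gamma$ by \eqref{sV} and Lemma \ref{lemdisc}. We now fix $\gamma$, depending only on $L$ and $T$, so that $\alpha\le1/6$, and we take $N_0\ge8\gamma T$. Since
\[
\sum_{k<\ell}2^{k-\ell}\le1,\qquad \sum_{k<\ell}2^{k-\ell}(2/3)^k\le3\,(2/3)^\ell,
\]
induction on $\ell$ gives
\[
x_\ell\le2\big(\alpha x_n+C_\gamma\sqrt\delta\big)+2C_\gamma N(2/3)^\ell,\qquad 0\le\ell\le n .
\]
Take $\ell=n$ and absorb $2\alpha x_n\le x_n/3$ on the left. We find $x_n^2\le C(\delta+N^2(4/9)^n)$. Inserting this in \eqref{teacher}, and adding the error of Lemma \ref{lemdisc}, proves \eqref{mainbound}. \ep

\begin{Remark}
{\rm The pruned networks enter the proof only through \eqref{distil}. Theorem \ref{thmerror} therefore remains true if all their weights are further trained by any other optimizer before the next date is treated, as long as their population loss does not increase.}
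\ep
\end{Remark}

\subsection{Proof of Theorem \ref{thmcost}}

Choose $\nu$ as in Theorem \ref{thmerror}, and
\[
n=\lceil4\log N\rceil,\qquad m=\lceil\nu A^4N^{12}\rceil,\qquad K=\big\lceil(A^2N^8\bar m)^2\big\rceil .
\]
Then $m\ge\nu16^{n-1}$, and each of the last three terms in \eqref{mainbound} is at most $1/N$. Hence $\Ec\le C\Lambda^4N^{-1/2}$. This is at most $\eps^2$ for some $N$ with $\max(N_0,d)\le N\le CQ^8$.

Let $\mathfrak d$ bound the cost of one transport layer, one activation block, and the multiplication of its output by a $(1+d)\times\kappa$ matrix. We can take $\mathfrak d=C(N\mathfrak c^2+\kappa d)$, with $C$ depending on $q$ for the ReLU block. Let $\mathfrak d_k$ be the largest cost of evaluating an entry of level $k$ in any $\Phi_i$, this multiplication included. Then $\mathfrak d_0\le\mathfrak d$, and the pruning pattern gives
\[
\mathfrak d_\ell\le\mathfrak d+\nu\sum_{k<\ell}16^{\ell-1-k}\,\mathfrak d_k .
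\]
Since $\nu\sum_{k<\ell}16^{\ell-1-k}(18\nu)^k\le\frac12(18\nu)^\ell$, induction shows that $\mathfrak d_\ell\le(18\nu)^\ell\mathfrak d$.

An evaluation of $\Psi_i$ thus costs at most $C\bar m(18\nu)^n\mathfrak d$. So does one SGD iteration, which simulates one path and evaluates $\Phi_i$ and possibly $\Phi_{i+1}$. The same bound covers one growth step. There are $N(n+1)K$ iterations in all, so the total cost is at most
\[
C\,N(n+1)K\,\bar m\,(18\nu)^n\,\mathfrak d .
\]
If $\nu=1$, then $(18\nu)^n\le18N^{12}$, and the cost is bounded by $C$ times an absolute power of $NA\kappa\mathfrak c$. The values of $A$ and $\kappa$ in Section \ref{secNN} give (i) and (ii). If $\nu=N^4$, then $(18\nu)^n=\exp(O(\log^2N))$, which gives (iii). \ep

\section{Comparison with fixed features}\label{seclower}

A random feature method returns an element of a linear space that is chosen before the loss is examined. The same holds for a network linearized at its initialization. We show that no such space can replace the learned hidden layers in Theorem \ref{thmcost}(i), even if it is designed with full knowledge of $g$. The final dimension count is classical, see \cite{Bar93,DM20}. The work consists in making parity functions appear in solutions of the heat equation.

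\begin{Theorem}\emph{(Fixed features need exponential width)}\label{thmlower}
Let $\mu=0$, $\sigma=I_d$, $\Xc_0=0$ and $T=1$. For $d$ large enough, there are a terminal condition $g$, a time $t^*\in(0,1)$, and drivers $f_S(t,y)$ indexed by the subsets $S$ of $\{1,\dots,d-1\}$, with the following properties. The data satisfy {\bf (H1)} with $L=1$ and $\Lambda=d^{71}$. For every linear space $V$ of functions of dimension at most $2^{d-3}$, the solutions $u_S$ satisfy
\[
\frac1{2^{d-1}}\sum_S\;\inf_{v\in V}\E\big|u_S(t^*,W_{t^*})-v(W_{t^*})\big|^2\ge d^{-64}.
\]
\end{Theorem}

By averaging, the bound also holds for a random space whose law does not depend on $S$. In contrast, Theorem \ref{thmcost}(i) applies with $q=1$. GPDBDP solves each of these equations to any inverse polynomial accuracy, with polynomially many operations and evaluations of the data, and its architecture is the same for all $S$.

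\vspace{2mm}
\noindent{\bf Proof.} Put $k=d-1$ and
\[
\tau=k^{-5},\qquad \tau'=k^{-24},\qquad a=\frac{\tau'}{2k^2},\qquad t^*=1-2\tau .
\]
All the $O(\cdot)$ terms below have absolute constants.

\vspace{1mm}
\noindent{\it Step 1: discontinuous data.} Divide the circle $\R/k^{-3}\mathbb Z$ into $2k$ equal arcs $I_j$, $0<|j|\le k$, viewed as periodic subsets of $\R$. Let $p_S$ be the piecewise linear function with $p_S(j/k)=\1_S(j)/k$ for $j\in\mathbb Z$. Define
\begin{align*}
g(x)&=\sum_{0<|j|\le k}\frac jk\,\1_{I_j}(x_d)\,\1_{(0,\infty)}(x_{|j|}),\\
f_S(t,y)&=\1_{(1-\tau',1)}(t)\,p_S(y)+\1_{(t^*,1-\tau)}(t)\,\frac a\pi\cos\frac{\pi y}a .
\end{align*}
Both functions are bounded by one, and $f_S$ is $1$-Lipschitz in $y$. Let $n_S(x)$ be the number of $j\in S$ with $x_j>0$. For $b=1,2$, let $\Omega_b=\{x:\min_{j\le k}|x_j|\ge bk^{-2}\}$.

\vspace{1mm}
\noindent{\it Step 2: the solution.} Start the Brownian motion $W$ from $x\in\Omega_1$ at a time $t\in[t^*,1-\tau]$. Outside an event of probability $O(e^{-k/5})$, each of its first $k$ coordinates stays at distance less than $k^{-2}$ from its starting value until time $1$. For $r\ge1-\tau'$, the law of its last coordinate at time $r$, modulo $k^{-3}$, is uniform up to $O(e^{-k})$ in total variation. This follows from the Fourier series of the heat kernel on the circle. Hence
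\[
\E\,g(W_1)=O(e^{-k/5}),\qquad \E\,p_S(g(W_1))=\frac{n_S(x)}{2k^2}+O(e^{-k/5}).
\]
The arcs have length $k^{-4}/2$. For $r\ge1-\tau'$, the event $g(W_r)\ne g(W_1)$ therefore has probability $O(k^4\sqrt{\tau'})=O(k^{-8})$. Since $u_S(r,W_r)$ is within $\tau'$ of $\E[g(W_1)|\Fc_r]$,
\[
\E\big|u_S(r,W_r)-g(W_1)\big|\le2\,\E\big|g(W_r)-g(W_1)\big|+\tau'=O(k^{-8}).
\]
Take expectations in the BSDE, and note that $\tau'k^{-8}=2a\tau/k$. We obtain
\begin{equation}\label{expansion}
u_S(t,x)=a\,n_S(x)+\frac a\pi\,\E\int_t^{1-\tau}\cos\frac{\pi u_S(r,W_r)}a\,dr+O(a\tau/k).
\end{equation}
In particular $u_S(t,x)=a\,n_S(x)+O(a\tau)$ on $[t^*,1-\tau]\times\Omega_1$.

Now take $t=t^*$ and $x\in\Omega_2$. Outside the exceptional event, the path stays in $\Omega_1$ and its first $k$ coordinates keep their signs. The cosine in \eqref{expansion} then equals $(-1)^{n_S(x)}+O(\tau)$. Therefore
\begin{equation}\label{parity}
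u_S(t^*,x)=a\,n_S(x)+\frac{a\tau}\pi\Big((-1)^{n_S(x)}+O(1/k)\Big),\qquad x\in\Omega_2 .
\end{equation}

\vspace{1mm}
\noindent{\it Step 3: dimension count.} Return to the Brownian motion started from the origin at time $0$. The event $W_{t^*}\in\Omega_2$ has probability $1-O(1/k)$. Conditionally on it, the signs of the first $k$ coordinates are independent and uniform. The $2^k$ functions $(-1)^{n_S}$ are thus orthonormal for the conditional law.

Enlarge $V$ by the $k$ functions $\1_{\{x_j>0\}}$. The new space contains every $n_S$, and has dimension at most $2^{k-1}$. By Bessel's inequality, the squared distance of $(-1)^{n_S}$ to this space is at least $1/2$ on average over $S$. By \eqref{parity}, for $k$ large, the root mean square over $S$ of the distance from $u_S(t^*,\cdot)$ to $V$, under the law of $W_{t^*}$, is at least $a\tau/10=k^{-31}/20$.

\vspace{1mm}
\noindent{\it Step 4: Lipschitz data.} In the two formulas of Step 1, replace each indicator of a set $I\subset\R$ by $\min(1,k^{70}\,\mathrm{dist}(\cdot,I^c))$. The new data satisfy {\bf (H1)} with $L=1$ and $\Lambda=d^{71}$. The terminal value changes on an event of probability $O(k^{-66})$, and the driver changes on a set of times of measure $O(k^{-70})$. By \eqref{stab}, each $u_S(t^*,W_{t^*})$ moves by $O(k^{-33})$ in $L^2$. The root mean square distance to $V$ is therefore still at least $d^{-32}$ for $d$ large. \ep

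\small
\begin{thebibliography}{HJKNW20}

\bibitem[Bar93]{Bar93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993).

\bibitem[BDFJK26]{BDFJK26} T. Beretti, T. Do, A. Fern\'andez-Hern\'andez, A. Jentzen and B. Kuckuck. Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687.

\bibitem[BSSZ20]{BSSZ20} D. Belomestny, J. Schoenmakers, V. Spokoiny and B. Zharkynbay. Optimal stopping via reinforced regression. \emph{Commun. Math. Sci.} 18 (2020).

\bibitem[BT04]{BT04} B. Bouchard and N. Touzi. Discrete-time approximation and Monte-Carlo simulation of backward stochastic differential equations. \emph{Stochastic Process. Appl.} 111 (2004).

\bibitem[CHW22]{CHW22} P.~A. Cioica-Licht, M. Hutzenthaler and P.~T. Werner. Deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear partial differential equations. arXiv:2205.14398.

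\bibitem[DM20]{DM20} A. Daniely and E. Malach. Learning parities with neural networks. \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).

\bibitem[EHJK19]{EHJK19} W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. \emph{J. Sci. Comput.} 79 (2019).

\bibitem[FL90]{FL90} S.~E. Fahlman and C. Lebiere. The cascade-correlation learning architecture. \emph{Adv. Neural Inf. Process. Syst.} 2 (1990).

\bibitem[Gon23]{Gon23} L. Gonon. Random feature neural networks learn Black-Scholes type PDEs without curse of dimensionality. \emph{J. Mach. Learn. Res.} 24 (2023).

\bibitem[GPW22]{GPW22} M. Germain, H. Pham and X. Warin. Approximation error analysis of some deep backward schemes for nonlinear PDEs. \emph{SIAM J. Sci. Comput.} 44 (2022).

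\bibitem[GT16]{GT16} E. Gobet and P. Turkedjiev. Approximation of backward stochastic differential equations using Malliavin weights and least-squares regression. \emph{Bernoulli} 22 (2016).

\bibitem[HJE18]{HJE18} J. Han, A. Jentzen and W. E. Solving high-dimensional partial differential equations using deep learning. \emph{Proc. Natl. Acad. Sci. USA} 115 (2018).

\bibitem[HJK22]{HJK22} M. Hutzenthaler, A. Jentzen and T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. \emph{Found. Comput. Math.} 22 (2022).

\bibitem[HJKN20]{HJKN20} M. Hutzenthaler, A. Jentzen, T. Kruse and T.~A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. \emph{SN Partial Differ. Equ. Appl.} 1 (2020).

\bibitem[HJKNW20]{HJKNW20} M. Hutzenthaler, A. Jentzen, T. Kruse, T.~A. Nguyen and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc. R. Soc. A} 476 (2020).

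\bibitem[HL20]{HL20} J. Han and J. Long. Convergence of the deep BSDE method for coupled FBSDEs. \emph{Probab. Uncertain. Quant. Risk} 5 (2020).

\bibitem[HPW20]{HPW20} C. Hur\'e, H. Pham and X. Warin. Deep backward schemes for high-dimensional nonlinear PDEs. \emph{Math. Comp.} 89 (2020). arXiv:1902.01599.

\bibitem[HVD15]{HVD15} G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.

\bibitem[MS26]{MS26} I. Mukhammadiev and D. Salimova. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. arXiv:2609.03626.

\bibitem[NJLS09]{NJLS09} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19 (2009).

\bibitem[NSW24]{NSW24} A. Neufeld, P. Schmocker and S. Wu. Full error analysis of the random deep splitting method for nonlinear parabolic PDEs and PIDEs. arXiv:2405.05192.

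\bibitem[OXW24]{OXW24} D. Ouyang, J. Xiao and X. Wang. Generalization error analysis of deep backward dynamic programming for solving nonlinear PDEs. arXiv:2407.14566.

\bibitem[PP90]{PP90} E. Pardoux and S. Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.} 14 (1990).

\bibitem[SSC26]{SSC26} J. Sirignano, K. Spiliopoulos and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.

\bibitem[TV97]{TV97} J.~N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42 (1997).

\bibitem[Zha04]{Zha04} J. Zhang. A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.} 14 (2004).

\bibitem[Zha17]{Zha17} J. Zhang. \emph{Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}. Springer, 2017.

\end{thebibliography}

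\end{document}
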